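\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fc}{\mathfrak c}
\newcommand{\fA}{\mathfrak A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Jacobian Spectrum of Deep Transformers\\ with Centred Attention and Proportional Context Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

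\begin{abstract}
We study the $nT\times nT$ input-output Jacobian of a random Transformer of fixed depth when the width $n$, the number of tokens $T$ and the inner dimensions grow proportionally. The network is pre-normalized and unmasked, its softmax attention is centred and multiplied by $\sqrt T$, and its activation function is centred. Weights and inputs have i.i.d.\ entries that are Lipschitz functions of Gaussian variables. We prove that the singular value distribution converges in probability to a non-random limit which does not depend on the laws of the entries. The main tool is a general theorem: multiplication by entrywise functions of such random matrices is asymptotically free, over the block structure, from Kronecker products of the same matrices. If the network contains attention, the limit has a log-normal tail with an exponent independent of the depth. With two or more attention sublayers, the free convolution formula known for fully connected networks fails. For networks of $L$ attention sublayers with a small constant branch weight, the mean of the limit grows as $L^{\kappa+o(1)}$ with an explicit $\kappa$. Above an explicit threshold in $T/n$ we have $\kappa=3$, whereas the free convolution formula would give $1$.
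\end{abstract}

\section{Introduction}

A Transformer \cite{Va} acts on an $n\times T$ matrix whose columns are called tokens. We consider the pre-normalized scheme with $L$ sublayers,
\begin{equation}\label{net}
X^l=X^{l-1}+a_l\Psi_l(Y^{l-1}),\qquad l=1,\dots,L,
\end{equation}
where the $a_l>0$ are fixed and $Y^l$ is obtained from $X^l$ by dividing each column by its Euclidean norm. Each $\Psi_l$ has its own weights and is of one of two kinds, in any order. A \emph{perceptron} sublayer is
\begin{equation}\label{mlp}
\Psi(Y)=O\Phi,\qquad \Phi=d'^{-1/2}\varphi(\sqrt{d'}\,WY),
\end{equation}
where $W$ is $d'\times n$, $O$ is $n\times d'$ and $\varphi$ acts entrywise. An \emph{attention} sublayer with $H$ heads is
\begin{equation}\label{att}
\begin{gathered}
\Psi(Y)=H^{-1/2}\sum_{h=1}^HO_hV_hYF_h,\qquad F_h=\sqrt T\,(P_h-T^{-1}\mathbf 1\mathbf 1^\top),\\
P_h=\operatorname{softmax}(\beta S_h),\qquad S_h=\sqrt T\,Y^\top B_hY,\qquad B_h=\sqrt{d/T}\,K_h^\top Q_h .
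\end{gathered}
\end{equation}
Here $Q_h,K_h,V_h$ are $d\times n$, $O_h$ is $n\times d$, $\beta>0$, and the softmax is taken in each column. The singular values of $F_h$ turn out to be of order one. Thus the centring and the factor $\sqrt T$, also used in \cite{NNT,HCK,HK}, are what makes attention visible in the bulk of the spectrum.

Throughout, $g$ is a standard Gaussian variable, and we assume the following.

\smallskip
(a) The input $X^0$ and all the weight matrices are independent. The entries of such a matrix with $p$ rows are i.i.d.\ copies of $p^{-1/2}\psi(g)$, where $\psi$ is Lipschitz, $\E\psi(g)=0$ and $\E\psi(g)^2=1$. The function $\psi$ may depend on the matrix but not on $n$. Gaussian, truncated Gaussian and uniform laws are allowed.

(b) The function $\varphi$ is Lipschitz, $\varphi'$ is continuous outside a finite set (where we put $\varphi'=0$), and $\E\varphi(g)=0$. Examples are $\tanh$, HardTanh, and ReLU or GELU minus a constant.

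(c) $L$ and $H$ are fixed, $n\to\infty$, $T/n\to\gamma\in(0,\infty)$, and $d/n$, $d'/n$ have finite positive limits.

\smallskip
The propagation of gradients is governed by the $nT\times nT$ Jacobian
\begin{equation}
J=\partial X^L/\partial X^0=J_L\cdots J_1,\qquad J_l=\partial X^l/\partial X^{l-1}.
\end{equation}
We are interested in the Normalized Counting Measure (NCM) $\nu_n$ of the eigenvalues of $JJ^\top$.

For fully connected networks, which act on a single vector, the problem is well understood. The Jacobian is a product of weight matrices and diagonal matrices of derivatives. Pennington, Schoenholz and Ganguli \cite{PSG} expressed its limiting spectrum as a free multiplicative convolution, treating the diagonal matrices as independent of the weights; see \cite{Ta} for residual networks. This mean field approximation was justified for Gaussian weights in \cite{Pa,Ya}, for orthogonal weights in \cite{CH}, and for general i.i.d.\ weights by Pastur and Slavin \cite{PS}, whose paper is our starting point.

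Much less is known for Transformers. Gradient norms at initialization are studied in \cite{No,DYZ}. Nait Saada, Naderi and Tanner \cite{NNT} raise the question of the Jacobian spectrum. They treat a model with the attention matrices held fixed, in which $J$ is a single Kronecker product. The spectra of the attention matrix and of the output of an attention sublayer were found in \cite{HCK,HK}. We know of no limit theorem for the full Jacobian, which contains the derivative of the softmax.

The dependence dealt with in \cite{PS} is much stronger here. In a fully connected layer, $n$ derivatives are determined by $n^2$ weights. In (\ref{mlp}) and (\ref{att}) the number of derivatives is itself of order $n^2$. Moreover, the weights enter $J$ through Kronecker products, in which the activations $Y^l$ appear too.

The goal of this paper is to determine which part of the mean field approximation survives. We prove that $\nu_n$ has a universal limit and that the arrays of derivatives may be replaced by independent ones (Theorem \ref{t:main}). We find the tail of the limit (Theorem \ref{t:tail}). On the other hand, different attention sublayers are not asymptotically free, and this can change the power of $L$ with which gradients grow (Theorem \ref{t:depth}). Causal masks, biases and correlated input tokens are not covered, and (a) is more restrictive than the fourth moment condition of \cite{PS}.

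The paper is organized as follows. Section 2 begins with Theorem \ref{t:gen}, which is not tied to an architecture, and derives the results above from it. Section 3 proves Theorem \ref{t:gen}. Its new assertion is the freeness in part (iii). Part (ii) is a Gaussian equivalence statement of the type known from \cite{PW,BP,SW,HCK}, proved here in the form we need. The graph expansions go back to \cite{Ja,AMP,JP}. We take from \cite{Ya} the idea of computing traces by feeding an auxiliary Gaussian input through the network, and from \cite{LLC} the use of concentration to bound nonlinear random matrices.

\section{Main Results and their Proofs}

Let $\{1,\dots,N\}$ be split into a fixed number of parts $I_s$ with $|I_s|/N\to c_s>0$. Let $\Pi_s$ be the coordinate projections and $\cP$ their span. The \emph{blocks} of an $N\times N$ matrix $A$ are the $\Pi_sA\Pi_t$. We write $\tr=N^{-1}\Tr$ and $\hat A=N^{1/2}A$. Matrices are always sequences indexed by $N$, and $A$ is \emph{traceless} if $\tr\Pi_sA\to0$ for all $s$. We are given finitely many independent \emph{basic} matrices $Z=\{N^{-1/2}\psi(\omega_{ij})\}$, with $\psi$ as in (a) and independent standard Gaussian $\omega_{ij}$. The vector of all these Gaussian variables is denoted by $\omega$.

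For a random matrix $A$ and a random $N\times N$ array $D$ put
\[
\|A\|_p=(\E\tr|A|^p)^{1/p},\qquad |D|_p=\Big(N^{-2}\sum_{i,j}\E|D_{ij}|^p\Big)^{1/p},
\]
so that $\|A\|_2=|\hat A|_2$. For operators with values in the $N^2$-dimensional space of matrices, $\|\cdot\|_p$ is defined with $\tau_N=N^{-2}\Tr$ in place of $\tr$. A matrix, array or operator is \emph{bounded} if the upper limit of its $p$-norm is finite for every $p<\infty$. We write $\approx$ if the difference tends to zero in every $p$-norm. For bounded objects it suffices to check this for $p=2$. The operator norm is $\|\cdot\|$.

A matrix $A$ is \emph{regular} if it is a locally Lipschitz function of $\omega$ and both $A$ and its differential $\partial A$ with respect to $N^{-1/2}\omega$ are bounded. Let $\fA$ be the smallest class of matrices with the following properties.

\smallskip
(A1) It contains the $\Pi_s$ and the basic matrices, and is closed under linear combinations, products and transposition.

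(A2) Let $A^1,\dots,A^k\in\fA$ have zero expectation. Let $f\in C^1(\mathbb R^k)$, or let $k=1$ and $f$ be Lipschitz. If the arrays $f(\hat A)=\{f(\hat A^1_{ij},\dots,\hat A^k_{ij})\}$ and $\nabla f(\hat A)$ are bounded, then $\fA$ contains
\[
f[A]=N^{-1/2}\big(f(\hat A)-\E f(\hat A)\big).
\]

(A3) If $A$ is regular and $A\approx A'\in\fA$, then $A\in\fA$.

\smallskip
By Lemma \ref{l:poinc}, the boundedness in (A2) is automatic if $\nabla f$ grows polynomially.

The \emph{entry law} of $A^1,\dots,A^k$ in a block is the limiting law of $(\hat A^1_{ij},\dots,\hat A^k_{ij})$ at an independent uniformly chosen position of the block. A \emph{gate} is a bounded array which vanishes outside one block and equals $f(\hat A)$ on it. Here $A^1,\dots,A^k\in\fA$ have zero expectation and $f$ is continuous almost everywhere for their entry law. The gate is \emph{centred} if $f$ has mean zero for this law. Finally, a matrix is \emph{mixing} if it is a sum of products $AZA'$, where $Z$ is a block of a basic matrix or its transpose, $A,A'\in\fA$ do not depend on this basic matrix, and $A$ or $A'$ is traceless.

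By the chain rule, Jacobians are built from the operators
\begin{equation}\label{ops}
\cK_{A,A'}\Delta=A\Delta A',\qquad \cM_D\Delta=D\circ\Delta,\qquad \cT\Delta=\Delta^\top,
\end{equation}
where $\circ$ is the entrywise product. Note that $\|\cK_{A,A'}\|_p\le\|A\|_{2p}\|A'\|_{2p}$ and $\|\cM_D\|_p=|D|_p$.

\begin{theorem}\label{t:gen}
(i) Every $A\in\fA$ is regular, and its diagonal part is $\approx$ a fixed element of $\cP$. In particular, $\tr A$ has a non-random limit. Matrices of $\fA$ with zero expectation have a joint entry law in each block.

(ii) The joint entry law of mixing matrices is Gaussian, and under it they are independent of the basic matrices. Let $S$ be mixing and $Z$ basic, both restricted to one block, with entry law $(g,\xi)$. Call a matrix $f[S]$ or $f[S,Z]$ of (A2) a \emph{residual} if $\E gf=0$. Consider a finite family of residuals and blocks of basic matrices such that $\tr AA'\to0$ for all members and $\tr A^\top A'\to0$ for distinct members. Then the family has the same limiting mixed moments as independent blocks with i.i.d.\ Gaussian entries of the same variances.

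(iii) Let $w$ be a nonempty product in which two kinds of factors alternate: operators $\cM_D$ with centred gates $D$, and operators $\cK_{A,A'}$ with $A,A'\in\fA$, at least one of which is traceless. Then $\tau_N(w)\to0$ and $\tau_N(w\cT)\to0$ in $L^1$.

(iv) If $J$ is a fixed polynomial in the operators (\ref{ops}), with matrices in $\fA$ and gates $D$, then the NCM of $JJ^\top$ converges in probability, weakly and with all moments, to a non-random measure.
\end{theorem}

\begin{remark}\label{r:mom}
Part (iii) says that the Kronecker operators and the multipliers are asymptotically free with amalgamation \cite{MS} over the span $\cD$ of the $\cK_{\Pi_s,\Pi_t}$. It gives a finite rule for every moment. Move all factors $\cT$ to the right, using $\cT\cK_{A,A'}=\cK_{A'^\top,A^\top}\cT$ and $\cT\cM_D=\cM_{D^\top}\cT$. Split each matrix into an element of $\cP$ and a traceless part, and each gate into a constant and a centred part. Discard the terms covered by (iii), merge adjacent factors in the others, and repeat. Since $\tau_N(w\cT)=O(1/N)$ for $w\in\cD$, the result depends only on two separate pieces of data: the limiting mixed moments of the matrices, and the joint limiting law of the entries of the gates and their transposes.
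\end{remark}

We now define the \emph{mean field network}. Put
\[
\vartheta=e^{\beta^2}-1,\quad \sigma^2=\vartheta-\beta^2,\quad \alpha=\E g\varphi(g)=\E\varphi'(g),\quad \sigma_\varphi^2=\E\varphi(g)^2-\alpha^2 .
\]
Take Gaussian input and weights, and modify (\ref{net})--(\ref{att}) by setting
\begin{equation}\label{mf}
Y^l=q_l^{-1/2}X^l,\qquad \Phi=\alpha WY+\sigma_\varphi\Xi,\qquad F_h=\beta Y^\top B_hY+\sigma\Xi_h .
\end{equation}
Here $q_l=\lim T^{-1}\E\Tr (X^l)^\top X^l$, and each $\Xi$ is a new independent Gaussian matrix normalized as in (a). Define $\tilde J=\tilde J_L\cdots\tilde J_1$, where $\tilde J_l=1+a_lq_{l-1}^{-1/2}\mathcal L_l$ and, according to the kind of sublayer,
\begin{equation}\label{mfj}
\begin{aligned}
\mathcal L_l\Delta&=O\big(D\circ(W\Delta)\big),\\
\mathcal L_l\Delta&=H^{-1/2}\sum_hO_hV_h\Big(\Delta F_h+\beta Y\big(D_h\circ(\Delta^\top B_hY+Y^\top B_h\Delta)\big)\Big),
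\end{aligned}
\end{equation}
with $Y=Y^{l-1}$. The arrays $D$ and $D_h$ are independent of each other and of everything else. Their entries are i.i.d.\ copies of $\varphi'(g)$ and of $e^{\beta g-\beta^2/2}$ respectively.

\begin{theorem}\label{t:main}
Under (a)--(c), $\nu_n$ converges in probability, weakly and with all moments, to a non-random measure $\nu$. This measure is also the limiting NCM of $\tilde J\tilde J^\top$, so it does not depend on the laws in (a). The same holds for each $J_l$ and $\tilde J_l$, with a limit that we denote by $\nu^{(l)}$.
\end{theorem}

\begin{proof}
Take $N=n+T+d+d'$ with four parts. Up to a convergent scalar factor, which is harmless by (A3), the input and each weight matrix is a block of its own basic matrix. For the moment we normalize columns by the 2-Lipschitz map $x\mapsto x/\max(|x|,1/2)$. The law of the network is invariant under permutations of the tokens. We show by induction that $X^l\in\fA$. Suppose this holds for $X=X^{l-1}$, with columns $x_\mu$.

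\emph{Normalization.} The output matrices $O$ are centred and independent of all that precedes them. Hence $\E X=0$ and $\E|x_\mu|^2\ge1$. By Theorem \ref{t:gen}(i), $\E|x_\mu|^2\to q\ge1$. Lemma \ref{l:poinc} applied to $X^\top X$ gives
\[
\sum_\mu\E\big||x_\mu|^2-\E|x_\mu|^2\big|^6=O(1/N).
\]
So all $|x_\mu|$ exceed $1/2$ with probability $1-O(1/N)$, and the change of normalization does not affect the theorem. The matrix $Y$ is regular and $Y\approx q^{-1/2}X$, so $Y\in\fA$. The derivative of the normalization has norm at most 2. Up to an operator of rank at most $T$, it divides each column by $\max(|x_\mu|,1/2)$. It is therefore $\approx q^{-1/2}$.

\emph{Perceptron.} The matrix $WY$ is mixing, so the entries of $\sqrt{d'}\,WY$ are asymptotically standard Gaussian. For independent centred $\xi_i$ with variances summing to one, we have $|\E\varphi(\sum\xi_i)-\E\varphi(g)|\le C\sum\E|\xi_i|^3$ \cite[Chapter 3]{CGS}. Apply this conditionally on $Y$, on the event $|y_\mu|=1$. Since $|\hat X|_3$ is bounded by Lemma \ref{l:poinc}, the entries of $\E\Phi$ are $O(1/N)$. Hence $\E\Phi\approx0$. By (A2) and (A3), $\Phi\in\fA$ and $\Phi\approx\alpha WY+R$, where $R$ is a multiple of the residual given by $f(x)=\varphi(x)-\alpha x$.

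\emph{Attention.} We drop the index $h$. Given $Y$, each entry of $S$ has the form $d^{-1/2}\sum_{i\le d}\xi_i\xi_i'$ with independent, centred, uniformly sub-Gaussian factors. Thus $\E e^{p|S_{\lambda\mu}|}\le C_p$ for large $N$. The matrix $Y^\top BY$ is mixing, so the entries of $S$ are asymptotically standard Gaussian. Put $D=e^{\beta S-\beta^2/2}$ entrywise. This is a gate, $\E D\approx\mathbf 1\mathbf 1^\top$, and $F^0=T^{-1/2}(D-\E D)\in\fA$.

We have $\E\|F^0\|^2\le N^{1/2}\|F^0\|_4^2$, so $T^{-2}\E|\mathbf 1^\top F^0|^2\to0$. This says that the column means of $D$ tend to 1 in mean square. By Jensen's inequality,
\[
TP_{\lambda\mu}\le e^{\beta S_{\lambda\mu}}\,T^{-1}\sum_{\lambda'}e^{-\beta S_{\lambda'\mu}} .
\]
Hence the array $TP$ is bounded, and $TP\approx D$.

The derivative of $F$ with respect to $Y^\top BY$ acts on a column by $\beta T(\operatorname{diag}\pi-\pi\pi^\top)$, where $\pi$ is the column of $P$. It lies between $0$ and $\beta\cM_{TP}$ and differs from the latter by rank at most $T$. So it is bounded and $\approx\beta\cM_D$. In particular $\partial F$ is bounded. By symmetry and the unit column sums of $P$,
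\[
\E F=\sqrt T\,(\E P_{11}-\E P_{21})(1-T^{-1}\mathbf 1\mathbf 1^\top),
\]
which has norm $O(T^{-1/2})$. By Lemma \ref{l:poinc}, $F$ is regular. Therefore $F\in\fA$ and $F\approx F^0=\beta Y^\top BY+R$, where $R$ is a multiple of the residual given by $f(x)=e^{\beta x-\beta^2/2}-\beta x$. This completes the induction.

\emph{Identification of the limit.} The arrays $\sqrt{d'}\,WY$ and $S_h$ of different sublayers or heads are uncorrelated, because one of any two is linear in a centred matrix on which the other does not depend. Also $\E S_{\lambda\mu}S_{\mu\lambda}=\E(y_\lambda\cdot y_\mu)^2=O(1/T)$ for $\lambda\neq\mu$. By Theorem \ref{t:gen}(ii), within each block these arrays and their transposes have asymptotically independent standard Gaussian entries. So the gates have the same limiting joint law as in (\ref{mfj}). It also follows that the residuals, the input and the weights form a family as in (ii). Thus the matrices of the network have the same limiting mixed moments as those of (\ref{mf}).

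By the chain rule and the above, $J$ is $\approx$ the polynomial defining $\tilde J$, evaluated at the true matrices and gates. Theorem \ref{t:gen}(iv) applies to both networks. Replace every softmax gate $D$ by $\min(D,b)$ in both. The limiting moments then agree by Remark \ref{r:mom}. They grow at most geometrically by H\"older's inequality, since polynomials in Gaussian matrices have compactly supported limiting spectra. So the truncated limits coincide. The quadratic Wasserstein distance between two singular value distributions is at most the normalized Hilbert--Schmidt distance between the operators (Mirsky's inequality). We may therefore let $b\to\infty$.
\end{proof}

In \cite{PS} the limiting spectrum is compact. With softmax attention it is not.

\begin{theorem}\label{t:tail}
Assume (a)--(c) and that there is at least one attention sublayer. Let $\lambda(u)$ and $\lambda_0(u)$ be the upper $u$-quantiles of $\nu$ and of $e^{2\beta g}$. There are constants $c,C>0$, depending on the network, such that $c\lambda_0(u)\le\lambda(u)\le C\lambda_0(u)$ for all small $u$. In particular,
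\[
\log\nu((\lambda,\infty))\sim-\frac{(\log\lambda)^2}{8\beta^2},\qquad\lambda\to\infty .
\]
\end{theorem}

We shall use twice the standard action of a reduced amalgamated free product on its Fock space of reduced words \cite{RX}. Let $\mathsf E$ be the conditional expectation onto the common subalgebra. An element $x$ of the $j$th algebra with $\mathsf Ex=0$ splits as $x^++x^0+x^-$. Here $x^+$ puts the letter $x$ in front of a word not starting with index $j$, and $x^-=((x^*)^+)^*$. The part $x^0$ changes the first letter of a word starting with index $j$, keeps its index, and kills other words. Moreover,
\begin{equation}\label{fock}
\|x^+\|^2=\|\mathsf E(x^*x)\|,\qquad\|x^0\|\le\|x\| .
\end{equation}
In a product of $k$ such elements with distinct consecutive indices, only the $2k+1$ terms
\begin{equation}\label{patt}
x^+\cdots x^+x^-\cdots x^-,\qquad x^+\cdots x^+x^0x^-\cdots x^-
\end{equation}
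can be nonzero.

\begin{proof}[Proof of Theorem \ref{t:tail}]
We use the mean field network and its limit in a tracial von Neumann algebra. There the Kronecker operators have finite norms and are free from the multipliers over $\cD$. Put $s=\sqrt\lambda$ and $s_0=\sqrt{\lambda_0}$. The Gaussian tail gives
\begin{equation}\label{slow}
s_0(t)\le C(u/t)^{1/2}s_0(u),\qquad 0<t\le u\le1/2 .
\end{equation}

\emph{Upper bound.} Truncate the softmax gates at level $b\ge1$. Split each gate into its mean and a centred part, expand $\tilde J$, and move the transpositions to the right. We get finitely many terms $\cK_0\cM_1\cK_1\cdots\cM_k\cK_k$, possibly followed by $\cT$, with centred gates from strictly decreasing sublayers. For $1\le j<k$, the operator $\cK_j$ contains exactly once the matrix $Q_h$ or $W$ belonging to $\cM_j$, and nothing else in $\cK_j$ depends on it. So $\cK_j$ is centred over $\cD$. Each term (\ref{patt}) has at most one factor $x^0$, so (\ref{fock}) bounds the norm of the truncated operator by $Cb$. The truncation changes $\tilde J$ by an operator of normalized rank at most $C\,\mathbf P(e^{\beta g}>b)$. With (\ref{slow}) this gives $s(u)\le Cs_0(u)$.

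\emph{Lower bound.} Fix one head of an attention sublayer $l$, with gate $D$. Put
\[
\mathcal A\Delta=OVY\Delta,\qquad\mathcal B\Delta=Y^\top B\Delta,\qquad\mathcal B'\Delta=\Delta^\top BY .
\]
Let $\mathcal I$ be multiplication by the indicators of $D_{ij}>b$, and let $u=\mathbf P(D_{ij}>b)$. We compute $\E\tau_N(\mathcal B^\top\mathcal I\mathcal A^\top\tilde J)$. Averaging over the output matrices of sublayers $L,L-1,\dots,l+1$ replaces their Jacobians by 1. Averaging over $D$ then gives $O(u)$ plus a positive constant times
\[
\operatorname{Cov}(1_{D_{ij}>b},D_{ij})\;N^{-2}\sum_e\E\,(\mathcal A^\top\mathcal A)_{ee}\big((\mathcal B+\mathcal B')\tilde J_{l-1}\cdots\tilde J_1\mathcal B^\top\big)_{ee},
\]
where $e$ runs over pairs of tokens. The covariance is at least $(b-1)u$. The diagonal of $\mathcal A^\top\mathcal A$ is $\approx1$ by Theorem \ref{t:gen}(i). Since $\E B^\top AB=T^{-1}\Tr A$ for non-random $A$, the average of $\mathcal B^\top(\mathcal B+\mathcal B')$ over $B$ is $T^{-1}\Tr YY^\top$ plus a bounded rank one operator. Finally, $\E\tilde J_{l-1}\cdots\tilde J_1=1$. So the limit of our trace is at least $cus_0(u)$ for small $u$.

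The limit of $\mathcal B^\top\mathcal I\mathcal A^\top$ has norm at most $C$ and normalized rank at most $Cu$. Hence $\int_0^{Cu}s(t)\,dt\ge cus_0(u)$. By the upper bound and (\ref{slow}), the interval $(0,\delta u)$ contributes at most $C\sqrt\delta\,us_0(u)$. For a small fixed $\delta$ we obtain $s(\delta u)\ge cs_0(u)\ge c's_0(\delta u)$.
\end{proof}

The analogue of the formula of \cite{PSG,PS} would be $\nu=\nu^{(L)}\boxtimes\cdots\boxtimes\nu^{(1)}$. Means multiply under free multiplicative convolution, so we compare
\[
m_L=\int\lambda\,\nu(d\lambda)\qquad\text{with}\qquad m_L^{\rm free}=\prod_{l=1}^L\int\lambda\,\nu^{(l)}(d\lambda).
\]

\begin{theorem}\label{t:depth}
Assume (a)--(c).

(i) We have $m_L\ge m_L^{\rm free}$. If there are at least two attention sublayers, the inequality is strict, and so the free convolution formula is false.

(ii) Let all sublayers be attention sublayers with $a_l=a$. There is $a_0>0$, independent of $L$, such that for $0<a\le a_0$
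\[
m_L=L^{\kappa+o(1)},\qquad m_L^{\rm free}=L^{\kappa^{\rm free}+o(1)},\qquad L\to\infty .
\]
If $\gamma\ge\sigma^2/\beta^2=(e^{\beta^2}-1-\beta^2)/\beta^2$, then $\kappa=3$ and $\kappa^{\rm free}=1$. Otherwise
\[
\kappa=1+\frac{2\beta^2(z_*+\vartheta)}{\beta^2r_*+\sigma^2},\qquad
\kappa^{\rm free}=1+\frac{2\beta^2(1+\vartheta)}{\beta^2r_*+\sigma^2},\qquad
r_*=\frac{\sigma^2(1+\gamma)}{\sigma^2-\gamma\beta^2},
\]
where $z_*\in(1,r_*)$ solves $\beta^2z(r_*-z)=(\sigma^2+\beta^2\vartheta)(z-1)$.
\end{theorem}

\begin{remark}
In (ii) the limit $n\to\infty$ is taken first. For the usual value $\beta=1$ the threshold is $\gamma=e-2$. For a single attention sublayer, (\ref{qm}) below gives $m_1=1+a_1^2\big((1+2\beta^2)e^{\beta^2}-1+\gamma\beta^2\big)$.
\end{remark}

\begin{proof}
\emph{Step 1: the tangent recursion.} We work in the mean field network. Let $G$ be an independent copy of $X^0$, let $\dot X^l=\tilde J_l\cdots\tilde J_1G$, and write $\langle A\rangle=\lim T^{-1}\E\Tr A$. Then $m_l=\langle(\dot X^l)^\top\dot X^l\rangle$. With $Y=Y^l$ and $U=U^l=m_l^{-1/2}\dot X^l$, put
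\[
r_l=\langle(Y^\top Y)^2\rangle\ge1,\quad z_l=\langle U^\top UY^\top Y\rangle+\langle(Y^\top U)^2\rangle,\quad v_l=\beta^2r_l+\sigma^2,\quad\eps_l=a_{l+1}^2/q_l .
\]
Initially $q_0=m_0=z_0=1$ and $r_0=1+\gamma$.

These quantities are at most quadratic in $\dot X^l$, which is affine in each gate. We may therefore replace the gates by Gaussian arrays with the same means and variances. Next apply Theorem \ref{t:gen}(ii) with $f(x,\xi)=x\xi$. It lets us replace the entrywise product of a centred gate with the mixing matrix on which it acts by a multiple of a new Gaussian matrix $\Xi'$. The orthogonality required there holds because each gate is independent of all earlier matrices.

If sublayer $l+1$ is an attention sublayer, we obtain
\begin{equation}\label{rec}
Y^{l+1}=\sqrt{\frac{q_l}{q_{l+1}}}\,(Y+\sqrt{\eps_l}\,\Psi),\qquad U^{l+1}=\sqrt{\frac{m_l}{m_{l+1}}}\,(U+\sqrt{\eps_l}\,\dot\Psi),
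\end{equation}
where $\Psi=\Gamma Y+\Theta$ and $\dot\Psi=\Gamma U+\dot\Gamma Y+\dot\Theta$. With $C_h=H^{-1/2}O_hV_h$,
\begin{align*}
\Gamma&=\beta\sum_hC_hYY^\top B_h,&\Theta&=\sigma\sum_hC_hY\Xi_h,\\
\dot\Gamma&=\beta\sum_hC_h(UY^\top+YU^\top)B_h,&\dot\Theta&=\sum_hC_h\big(\sigma U\Xi_h+\beta\sqrt{2\vartheta}\,Y\Xi_h'\big).
\end{align*}
Traces that are odd in $U$ vanish in the limit. Denote by $\E'$ the average over the new sublayer. Then
\begin{equation}\label{cond}
\begin{gathered}
\E'\Psi^\top\Psi\approx\beta^2r_lY^\top Y+\sigma^2,\qquad \E'\Psi^\top\dot\Psi\approx\beta^2r_lY^\top U,\\
\E'\dot\Psi^\top\dot\Psi\approx\beta^2r_lU^\top U+2\beta^2z_lY^\top Y+\sigma^2+2\beta^2\vartheta,\\
\E'\Psi\Psi^\top\approx\gamma v_l,\qquad\E'\Psi\dot\Psi^\top\approx0 .
\end{gathered}
\end{equation}
Terms odd in the $O_h$ average to zero. Hence
\begin{equation}\label{qm}
q_{l+1}=q_l(1+\eps_lv_l),\qquad m_{l+1}=m_l\big(1+\eps_l(v_l+2\beta^2(z_l+\vartheta))\big).
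\end{equation}
For a perceptron, in the same way, $m_{l+1}=m_l(1+\eps_l\E\varphi'(g)^2)$. The mean of $\nu^{(l+1)}$ is obtained by taking an independent Gaussian matrix for $U$. It is thus the same factor with $z_l$ replaced by 1.

\emph{Step 2: proof of (i).} Changing the signs of $\varphi$ and $O$ if necessary, assume $\alpha\ge0$. The entries of $X=X^l$ and $\dot X=\dot X^l$ are then polynomials with nonnegative coefficients in independent centred Gaussian variables. By Wick's formula, means and covariances of such polynomials are nonnegative and increase with the coefficients. Therefore
\[
q_lm_l(z_l-1)\ge\limsup T^{-1}\sum_{\lambda,\mu}\operatorname{Cov}\big((\dot X^\top\dot X)_{\lambda\mu},(X^\top X)_{\lambda\mu}\big)\ge0 .
\]
Suppose one of the first $l$ sublayers is an attention sublayer. Keep in $X$ only $X^0$, and in $\dot X$ only the term $c\,OVG(X^0)^\top BX^0$, $c>0$, coming from one of its heads. The covariance sum for these terms tends to $c^2(r_0-1)=c^2\gamma$. So $z_l>1$, and (i) follows from (\ref{qm}).

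\emph{Step 3: fourth moments.} From now on all sublayers are attention sublayers. We pass to the limiting algebra, in which the Gaussian blocks are free circular blocks, and put $\rho_l=\max(\|Y^l\|,\|U^l\|)\ge1$. Then $\|\Psi\|,\|\dot\Psi\|\le C\rho_l^3$ and $r_l,z_l\le2\rho_l^2$.

Insert (\ref{rec}) in the definitions of $r_{l+1}$ and $z_{l+1}$. Odd powers of $\sqrt{\eps_l}$ vanish. At order $\eps_l$ only cyclically adjacent pairs of new factors contribute, and they are given by (\ref{cond}). Before the scalar normalization in (\ref{rec}), the coefficients of $\eps_l$ are $2(\beta^2r_l^2+\sigma^2+\gamma v_l)$ and $4\beta^2r_lz_l+2(\sigma^2+\beta^2\vartheta)$. Using (\ref{qm}) we get
\begin{equation}\label{rz}
\begin{aligned}
r_{l+1}&=r_l+2\eps_l\big((\gamma\beta^2-\sigma^2)r_l+\sigma^2(1+\gamma)\big)+O(\eps_l^2\rho_l^{12}),\\
z_{l+1}&=z_l+2\eps_l\big(\beta^2z_l(r_l-z_l)-(\sigma^2+\beta^2\vartheta)(z_l-1)\big)+O(\eps_l^2\rho_l^{12}).
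\end{aligned}
\end{equation}

\emph{Step 4: a norm bound.} We claim that for every $\eta\in(0,1)$
\begin{equation}\label{norm}
\rho_l\le C_\eta M_l\,(q_lm_l)^{\eta},\qquad M_l=1+\max_{j<l}\sqrt{\eps_j}\,\rho_j^2,
\end{equation}
with $C_\eta$ independent of $l$ and $a$.

The quadruples $(\Gamma,\dot\Gamma,\Theta,\dot\Theta)$ of the different sublayers and the pair $(X^0,G)$ are free over $\cP$. Indeed, complex Gaussian blocks have the same limit as real ones. For them, rotating $O_h$ on the left and $Q_h,\Xi_h,\Xi'_h$ on the right preserves the law, fixes the earlier sublayers, and conjugates the quadruple by a block diagonal unitary. Conjugation by independent Haar blocks makes a family asymptotically free over $\cP$ from any family independent of these blocks, when both have bounded norms and convergent moments \cite{BG}.

Iterating (\ref{rec}) writes $U^l$ as a sum over paths from level $l$ down to level 0. At each level a path takes either the scalar term or a letter. The letter $\Gamma$ keeps the state ($U$ or $Y$), the letter $\dot\Gamma$ changes $U$ to $Y$, and $\Theta,\dot\Theta$ end the path. A path that reaches level 0 ends with $G$ or $X^0$. Give a step with factor $x$, scalars included, the weight $\|\mathsf E(x^*x)\|$. By (\ref{qm}) the weights out of each state sum to one, so the paths form a Markov chain. A letter is taken at level $j\ge1$ with conditional probability at most $\log(q_jm_j/(q_{j-1}m_{j-1}))$. Hence the number $k$ of letters satisfies
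\begin{equation}\label{gen}
\E(1+\eta)^k\le2(q_lm_l)^\eta .
\end{equation}

Fix $k$, the position of $\dot\Gamma$ in the word (at most $k+1$ choices), and one of the patterns (\ref{patt}). A word is now determined by its decreasing sequence of levels. Creation parts with different level sequences have orthogonal ranges, and annihilation parts with different level sequences have orthogonal supports. For a pattern without $x^0$, the squared norm of the sum is thus at most the sum of the squared norms of its terms. By (\ref{fock}) this is at most $C$ times the probability of having $k$ letters. The constant arises only once, because all letters but the last are square, and for them $\|x^-\|=\|x^+\|$.

For a pattern with $x^0$, group the terms by the level of that letter. Different groups have orthogonal ranges and orthogonal supports, so only the largest group matters. In a group the same estimate applies, with the weight of one step replaced by a squared operator norm, which is at most $CM_l^2$. The proof of (\ref{gen}) applies to the remaining steps. In both cases the norm is at most $CM_l(1+\eta)^{-k/2}(q_lm_l)^{\eta/2}$. Summing over $k$ with multiplicity $(k+1)(2k+1)$ proves (\ref{norm}) for $U^l$. The argument for $Y^l$ is the same.

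\emph{Step 5: control of the errors.} We prove by induction that $\rho_l\le\Lambda q_l^{1/24}$, for a constant $\Lambda$ and all $a\le a_0(\Lambda)$. Assume this for $j<l$. Since $q_j\ge1+ja^2\sigma^2$, the errors in (\ref{rz}) sum to at most
\[
C\Lambda^{12}a^4\sum_jq_j^{-3/2}\le C\Lambda^{12}a^2\le1 .
\]
Also $M_l\le2$, and all $\eps_jr_j$ are small. If $\gamma\beta^2\ge\sigma^2$, the drift of $r_j$ is positive. Otherwise it points towards $r_*$, and $r_j\le r_*+1$. In either case $\max_{i\le j}r_i\le Cr_j$. As $z_j\ge1$, (\ref{rz}) gives $z_{j+1}\le\max(z_j,r_j)$ up to the error term. Hence $z_j\le Cr_j$.

Now (\ref{qm}) yields $m_l\le q_l^{C_0}$, with $C_0$ depending only on $\beta$ and $\gamma$. Choose $\eta=1/(24(1+C_0))$ and $\Lambda=2C_\eta$. Then (\ref{norm}) closes the induction. In particular the errors in (\ref{rz}) are summable and $\eps_lr_l\to0$. Since $q_l\to\infty$, we also have $\sum\eps_lr_l=\infty$.

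\emph{Step 6: asymptotics.} Let $\gamma\beta^2<\sigma^2$. Then $r_l$ and $z_l$ are bounded and $\sum\eps_l=\infty$. The first equation in (\ref{rz}) gives $r_l\to r_*$. The limiting drift of $z_l$ is positive on $[1,z_*)$ and negative beyond $z_*$, so $z_l\to z_*$.

Let $\gamma\beta^2\ge\sigma^2$. Then $r_l$ increases up to summable errors. If it were bounded, we would have $\sum\eps_l=\infty$, contradicting (\ref{rz}). So $r_l\to\infty$. The ratio $y_l=z_l/r_l$ is bounded, and up to summable errors
\[
\log y_{l+1}-\log y_l=2\beta^2\eps_lr_l\big(1-y_l+O(1/r_l)\big).
\]
The steps $\eps_lr_l$ tend to zero and have infinite sum, so $y_l\to1$.

In both cases (\ref{qm}) and (\ref{rz}) give $r_l\le C(1+\log q_l)$. As $q_{l+1}-q_l=a^2v_l$, it follows that $\log q_L\sim\log L$. By (\ref{qm}) and the Stolz--Ces\`aro theorem,
\[
\lim_{L\to\infty}\frac{\log m_L}{\log q_L}=1+\lim_{l\to\infty}\frac{2\beta^2(z_l+\vartheta)}{\beta^2r_l+\sigma^2}=\kappa .
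\]
Replacing $z_l$ by 1 gives $\kappa^{\rm free}$.
\end{proof}

\section{Proof of Theorem 2.1}

We begin with the multiplication rules for a family of explicit random matrices. For $i\ne j$ let $\zeta_{ij}$ be the list of the variables $\hat Z_{ij},\hat Z_{ji}$ over all basic matrices. These lists are independent for different unordered pairs.

A \emph{diagram} $\fa$ is a finite simple graph with two distinct terminals, left and right, such that every vertex lies on a simple path between the terminals. Each vertex has a colour $s$. Each edge $e$ is oriented and labelled by a polynomial $p_e$ with $\E p_e(\zeta_{12})=0$. If $\fa$ has $v(\fa)$ internal (non-terminal) vertices, we define the matrix $Z_\fa$ by
\[
(\hat Z_\fa)_{ij}=N^{-v(\fa)/2}\sum_\iota\prod_ep_e(\zeta_{\iota(e)}).
\]
The sum runs over injective maps $\iota$ that send vertices of colour $s$ into $I_s$ and the terminals to $i,j$. The matrix $Z_\fa$ lives in one block and has zero diagonal and zero expectation. A \emph{diagram polynomial} is a fixed linear combination of the $\Pi_s$ and the $Z_\fa$. We put $(\fa,\fb)=\lim\E(\hat Z_\fa)_{ij}(\hat Z_\fb)_{ij}$ for $i\ne j$ in the common block, and $(\fa,\fb)=0$ if the blocks differ. Exchanging the terminals gives $\fa^\top$.

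Diagrams can be joined in series, $\fa\cdot\fb$, or in parallel, $\fa\parallel\fb$. A diagram is \emph{prime} if no internal vertex separates its terminals. Every diagram is uniquely a series of primes. A diagram is a \emph{branch} if its terminals are not adjacent and its internal vertices span a connected graph. Every diagram consists of parallel branches and possibly an edge between the terminals. The following facts are immediate from the definition.

\smallskip
(D1) Removing a terminal leaves a connected graph. After removing an internal vertex, every component contains a terminal.

(D2) A series of at least two diagrams is a branch. A diagram with at least two branches, or with an edge between its terminals, is prime.

\begin{proposition}\label{p:rules}
The matrices $Z_\fa$ and the arrays $\hat Z_\fa$ are bounded, and the following hold.

(i) If $\fb$ is a branch in the same block as $\fa$, then
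\begin{equation}\label{par}
\hat Z_\fb\circ\hat Z_\fa\approx\hat Z_{\fb\parallel\fa}+\sum_{\text{branches }\fc\text{ of }\fa}(\fb,\fc)\,\hat Z_{\fa\setminus\fc},
\end{equation}
where the empty diagram stands for the indicator of the block.

(ii) Suppose the right terminal of $\fa$ and the left terminal of $\fb$ have colour $s$. Then $Z_\fa Z_\fb$ is $\approx Z_{\fa\cdot\fb}$ plus a sum of contractions. In a contraction, a final series of primes of $\fa$ is matched isomorphically with an initial series of primes of $\fb$, and both are deleted. Its coefficient contains the factor $\E p_ep_{e'}$ for every matched pair of edges. In particular, for primes $\fa,\fb_1,\dots,\fb_k$,
\begin{equation}\label{ser}
Z_\fa Z_{\fb_1\cdots\fb_k}\approx Z_{\fa\cdot\fb_1\cdots\fb_k}+c_s(\fa^\top,\fb_1)\,Z_{\fb_2\cdots\fb_k},
\end{equation}
where the empty series stands for the corresponding $\Pi_t$.
\end{proposition}

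\begin{proof}
Consider any simple graph with centred labels and fixed terminal indices. Suppose it has $k_0$ isolated and $k_1$ non-isolated internal vertices. The sum over its injective maps is
\begin{equation}\label{count}
O(N^{k_0+k_1/2})\quad\text{in every }L^p .
\end{equation}
Indeed, in a nonzero term of an even moment, the index of each non-isolated internal vertex must occur at least twice. In particular $\hat Z_\fa$ is bounded.

To multiply two diagrams, sort the terms by the set $\Sigma$ of vertices whose indices they share. On each shared edge, split $p_ep_{e'}$ into its mean, which deletes the edge, and a centred part. We obtain finitely many graphs as above. Let $\Sigma_0\subset\Sigma$ be the set of internal vertices that have become isolated. All edges at $\Sigma_0$ were shared, so in either diagram all neighbours of $\Sigma_0$ are shared.

For the entrywise product, let $\Sigma$ include only internal vertices. By (\ref{count}) the term has size $N^{-|\Sigma\setminus\Sigma_0|/2}$. It survives only if $\Sigma=\Sigma_0$, that is, if whole branches are matched and deleted. This gives (\ref{par}).

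For an entry $i\ne j$ of $N^{1/2}Z_\fa Z_\fb$, the set $\Sigma$ contains the junction $o$ of the two diagrams. It may also contain $i$ or $j$, if these coincide with internal vertices of the other diagram. The merged graph has $v(\fa)+v(\fb)+2-|\Sigma|$ internal vertices, and the prefactor is $N^{-(v(\fa)+v(\fb)+1)/2}$. By (\ref{count}) the term has size
\begin{equation}\label{size}
N^{(1-|\Sigma\setminus\Sigma_0|)/2}.
\end{equation}
We cannot have $\Sigma=\Sigma_0$, because $\fa$ is connected and $i\notin\Sigma_0$. So the term is $O(N^{-1/2})$ unless $\Sigma\setminus\Sigma_0$ is a single vertex $x$. In that case $\Sigma_0$ is a union of components of $\fa-x$ avoiding $i$, and also of components of $\fb-x$ avoiding $j$. If $x=o$, then $\Sigma_0$ is empty by (D1), and we get $\fa\cdot\fb$. Otherwise (D1) shows that $\Sigma_0$ is the component of $o$ in both graphs, and we get a contraction. For a diagonal entry of $Z_\fa Z_\fb$ itself, the size is again (\ref{size}), now with $i\in\Sigma\setminus\Sigma_0$. Only the complete contraction survives, and the rest is $O(N^{-1/2})$.

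Thus $Z_\fa Z_\fb$ is a combination of diagram matrices and projections with convergent coefficients, plus a matrix whose Hilbert--Schmidt norm is $O(1)$ in every $L^p$. Since $\|Z_\fa\|_{2p}^2=\|Z_\fa^\top Z_\fa\|_p$, induction over $p=2,4,8,\dots$ shows that all $Z_\fa$ are bounded. Assertion (ii) follows.
\end{proof}

We record two consequences. Iterating (\ref{par}) gives the classical Wick formula. So the entries of branches converge, with all moments, to a Gaussian family independent of $\zeta_{ij}$. Also, up to $\approx$, polynomials in these entries and in $\zeta_{ij}$ are the same as combinations of a constant and diagram arrays.

Iterating (\ref{ser}) gives the free Wick formula: the limiting trace of a product of prime matrices is a sum over non-crossing pairings of products of the covariances $(\fa^\top,\fb)$ and factors $c_s$. There are at most $2^p$ such pairings of $p$ points. So a combination $R$ of primes in one block satisfies
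\begin{equation}\label{semi}
\lim\|R\|_p\le C\lim\|R\|_2\qquad\text{for all even }p,
\end{equation}
with $C$ independent of $p$. By (\ref{ser}), every diagram polynomial is $\approx$ a polynomial in primes and projections. Its singular value distribution therefore converges, with all moments, to a compactly supported law.

\begin{proof}[Proof of Theorem \ref{t:gen}]
By Lemma \ref{l:approx} below, matrices of $\fA$ and gates can be approximated in every $p$-norm by diagram polynomials and diagram arrays. Part (i) follows, since the $Z_\fa$ have zero diagonal.

(ii) Consider a product $AZA'$ in a mixing matrix. Averaging over the basic matrix containing $Z$ contracts $p$-norms and maps diagrams to diagrams. So the approximants of $A$ and $A'$ may be chosen not to involve it. For a traceless factor we may also drop the $\cP$-component. The block $Z$ is $\approx$ a one-edge diagram, and all its contractions with these approximants vanish. By (D2), a mixing matrix is thus approximated by combinations of branches. This gives the assertion on entry laws.

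Let $S'$ be such an approximant of $S$, scaled to have limiting entry variance one. By (\ref{par}) and the three-term recurrence, the Hermite polynomial $\mathrm{He}_k(\hat S')$ is $\approx$ the $k$-fold parallel composition of $S'$. Approximate $f$ in $L^2$ of the entry law, first by a bounded Lipschitz function, which allows us to replace $S$ by $S'$, and then by a finite sum $\sum_k\mathrm{He}_k(g)p_k(\xi)$ with polynomials $p_k$. For a residual we can take $\E p_1(\xi)=0$. After the constant is removed, every resulting diagram has two branches or an edge between its terminals. It is prime by (D2).

So residuals are approximated in $\|\cdot\|_2$ by combinations of primes. By (\ref{semi}) and interpolation this holds in every $p$-norm. Hence residuals and blocks of basic matrices obey the free Wick formula. Gaussian blocks obey it too, and the covariances agree.

(iii) By H\"older's inequality and linearity, we may assume that each gate is a diagram array, and that in each $\cK_{A,A'}$ both matrices are projections or diagram matrices, not both projections. Add a new Gaussian basic matrix $G$. Then
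\[
\tau_N(w)=\E_G\tr(G^\top w[G]),\qquad\tau_N(w\cT)=\E_G\tr(G^\top w[G^\top]).
\]
Call a diagram \emph{marked} if exactly one of its labels involves $G$ and this label is linear homogeneous in $G$. Up to their diagonals, $G$ and $G^\top$ are sums of marked one-edge diagrams. We apply the factors of $w$ one by one, ignoring terms that vanish because colours do not match. The key point is that a marked edge can never be deleted against an unmarked one, since the mean of the product of their labels is zero.

Suppose $\fa$ is a marked prime. Every contraction in $AZ_\fa A'$ would delete all of $\fa$. So by Proposition \ref{p:rules}(ii), $\cK_{A,A'}Z_\fa$ is $\approx$ the matrix of a series of at least two diagrams. By (D2) this is a marked branch, and it is not prime.

Suppose $\fa$ is a marked branch. By (\ref{par}), multiplication by $\hat Z_\fb$ gives $Z_{\fa\parallel\fb}$ up to $\approx$. By (D2) this is a marked prime, and it has internal vertices. If instead $\fa$ is the initial edge, the product is exactly a marked diagram with an edge between its terminals, which is again prime.

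These two steps can alternate indefinitely. The error made at each step is linear in $G$, so it has the form $\mathcal E[G]$ with $\mathcal E$ independent of $G$ and $\|\mathcal E\|_2=\|\mathcal E[G]\|_2\to0$. If $w'$ is the rest of the word, this error contributes at most
\[
\E|\tau_N(w'\mathcal E)|\le\|w'\|_2\|\mathcal E\|_2\to0 .
\]

It remains to see that $\tr G^\top Z_\fc\to0$ for the final diagram $\fc$. By (\ref{ser}) this holds unless $\fc$ is a single edge. That happens only when $w$ is one multiplier given by a single edge with label $p$. The limit is then proportional to $\E p=0$.

(iv) The moments converge by Remark \ref{r:mom}. Replace the matrices by diagram polynomials and truncate the gates. This changes $J$ by an arbitrarily small amount in $\|\cdot\|_2$. The proof of (iii) applies to the new operator, whose limiting moments grow at most geometrically by H\"older's inequality. Its NCM therefore converges weakly in probability. By Mirsky's inequality the same is true for $J$. All moments are bounded in expectation, so their limits are the moments of the limiting measure.
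\end{proof}

\begin{lemma}\label{l:approx}
Every $A\in\fA$ is regular, and for all $p$ and $\delta>0$ there is a diagram polynomial $A'$ with $\limsup\|A-A'\|_p<\delta$. Matrices of $\fA$ with zero expectation have joint entry laws. Every gate can be approximated in the same sense, in $|\cdot|_p$, by a constant on its block plus a combination of diagram arrays.
\end{lemma}

\begin{proof}
Let $\fA'$ be the class of regular matrices that can be approximated for $p=2$. We prove the assertions for $\fA'$, and then show that $\fA'$ satisfies (A1)--(A3).

Let $A\in\fA'$ have an approximant $A'$. Let $\chi_b(A)$ be obtained by capping the singular values of $A$ at $b$. This is the Hilbert--Schmidt projection onto a convex set, hence a contraction. So
\[
\|A-\chi_b(A)\|_p\le b^{-1}\|A\|_{2p}^2,\qquad\|\chi_b(A)-\chi_b(A')\|_p\le(2b)^{1-2/p}\|A-A'\|_2^{2/p}.
\]
The limiting spectrum of $A'$ is compact. By the Weierstrass theorem, $\chi_b(A')$ is approximated in $\|\cdot\|_p$ by $A'\pi(A'^\top A')$ with a polynomial $\pi$. The latter is $\approx$ a diagram polynomial. Choosing $b$, then $A'$, then $\pi$ gives the approximation for every $p$.

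Let $A=(A^1,\dots,A^k)$ be matrices of $\fA'$ with zero expectation. Subtracting expectations, we may take approximants $A'$ without $\cP$-component. Their entries converge in law and are close in $L^2$ to those of $A$. So the entry law exists.

Let $f(\hat A)$ be a gate. Choose a bounded Lipschitz $f_0$ close to $f$ in $L^p$ of the entry law. By almost everywhere continuity and uniform integrability, $f_0(\hat A)$ is close to $f(\hat A)$ in $|\cdot|_p$. So is $f_0(\hat A')$, if $A'$ is close enough to $A$. Up to $\approx$, the last array is a bounded continuous function of $\zeta_{ij}$ and of the entries of finitely many branches. These variables converge with all moments to a law with finite exponential moments. Polynomials are dense in $L^p$ of such a law, which gives the approximation of gates.

It remains to check (A1)--(A3). A basic matrix has $\|\partial Z\|\le\operatorname{Lip}\psi$. It is regular by Lemma \ref{l:poinc}, and it is $\approx$ a sum of one-edge diagrams. For products,
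\[
\partial(AA')=\cK_{1,A'}\partial A+\cK_{A,1}\partial A',
\]
so regularity follows from H\"older's inequality. The approximation follows from the case $p=4$ and Proposition \ref{p:rules}. In (A2), $\partial f[A]=\sum_j\cM_{\partial_jf(\hat A)}\partial A^j$ is bounded and $\E f[A]=0$. So $f[A]$ is regular by Lemma \ref{l:poinc}. To approximate it, approximate $f(\hat A)$ in each block and subtract expectations, which removes the constants. Property (A3) is obvious.
\end{proof}

The last lemma bounds a matrix by the Schatten norms of its differential, rather than by its Lipschitz constant. This is what allows unbounded gates.

\begin{lemma}\label{l:poinc}
Let $A$ be an integrable, locally Lipschitz matrix function of $\omega$, and let $2\le p<\infty$. Then
\[
\|A-\E A\|_p+|\hat A-\E\hat A|_p\le C_p\|\partial A\|_p .
\]
\end{lemma}

\begin{proof}
The Maurey--Pisier inequality \cite[Theorem 2.2]{Pi} states that for convex $\phi$
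\[
\E\phi(A-\E A)\le\E\phi\big(\tfrac\pi2\,\partial A(\omega)[N^{-1/2}\omega']\big),
\]
where $\omega'$ is an independent copy of $\omega$. It thus suffices to bound the Gaussian matrix $G_{\mathcal L}=\mathcal L[N^{-1/2}\omega']$ for a non-random operator $\mathcal L$.

The entry of $\hat G_{\mathcal L}$ at position $e$ has variance $(\mathcal L\mathcal L^\top)_{ee}$. Since $\sum_e(\mathcal L\mathcal L^\top)_{ee}^{p/2}\le\Tr(\mathcal L\mathcal L^\top)^{p/2}$, the entrywise bound follows.

Next, $\E\tr G_{\mathcal L}^\top G_{\mathcal L}=\|\mathcal L\|_2^2$. By the equivalence of Gaussian moments, $(\tr G_{\mathcal L}^\top G_{\mathcal L})^{1/2}$ has $L^p$ norm at most $C_p\|\mathcal L\|_2$. For unit vectors $x,y$, the variable $x^\top G_{\mathcal L}y$ has variance at most $\|\mathcal L\|^2/N$. A union bound over $1/4$-nets of the sphere shows that $\|G_{\mathcal L}\|$ has $L^p$ norm at most $C_p\|\mathcal L\|$. So the linear map $\mathcal L\mapsto G_{\mathcal L}$ has norm at most $C_p$ from the normalized Schatten class $S_q$ to $L^p(S_q)$, for $q=2$ and $q=\infty$. Complex interpolation \cite[Theorems 4.1.2 and 5.1.2]{BL} gives the same bound for $q=p$.
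\end{proof}

\end{document}
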